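# Why Do LIME Explanations for Images Concentrate? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** LIME explains a prediction on an image by fitting a weighted linear model to randomly masked copies of that image. Garreau and Mardaoui (2021) proved that the fitted coefficients concentrate around a deterministic limit. Their proof inverts a covariance matrix in closed form, estimates the inverse through combinatorial identities, and then calls on matrix concentration and a perturbation lemma. We give a self-contained proof of about one page that needs none of these steps. It uses the normal equations, the Cauchy–Schwarz inequality, and one scalar tail bound. It also yields more: the factor $d^7e^{4/\nu^2}$ in the sample size becomes $d^2e^{1/\nu^2}$, where $d$ is the number of superpixels and $\nu$ the bandwidth, and the error is controlled in the $\ell_1$ norm.

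## 1. Introduction

Image classifiers are usually too large to be understood by inspection, so their predictions are often examined with tools that only query the model. LIME (Ribeiro et al., 2016) is a standard tool of this kind. Given a model $f$ and an image $\xi$, it

1. cuts $\xi$ into $d$ regions called superpixels;
2. draws $n$ copies of $\xi$ in which random regions are hidden;
3. evaluates $f$ on each copy;
4. regresses these values on the indicators of the visible regions, with more weight on the copies close to $\xi$.

The explanation is the vector $\hat\beta_n$ of regression coefficients. It is random, and the main theorem of Garreau and Mardaoui (2021) says that it is close to a fixed vector $\beta^f$ once $n$ is large. How much must one know about LIME to prove this? We show that very little is needed: the mask is made of independent fair bits, and the weights lie between two positive constants.

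**Contributions.**

- We give an **elementary proof of the concentration theorem**, in its complete form with explicit constants. It estimates no inverse matrix, eigenvalue, or operator norm.
- The same proof gives a **smaller sample size and a stronger norm**. With one extra term, it covers the **default ridge penalty**.
- We recover the **explicit expression of $\beta^f$** from a $2\times2$ linear system. The concentration proof does not use this expression.

**Related work.** The proof of Garreau and Mardaoui (2021) follows a scheme developed for tabular data by Garreau and von Luxburg (2020) and used for text by Mardaoui and Garreau (2021). One writes $\hat\beta_n=\hat\Sigma_n^{-1}\hat\Gamma_n$, proves that $\hat\Sigma_n$ and $\hat\Gamma_n$ concentrate, bounds the inverse of $\Sigma=\mathbb E[\hat\Sigma_n]$ from its closed form, and joins the pieces with a perturbation lemma. The later analysis of Tan et al. (2023), for other weights, keeps this scheme.

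One could instead appeal to the general theory of least squares with random design (Hsu et al., 2014). That theory rests on tail inequalities for random matrices and vectors, and a lower bound on $\Sigma$ would still have to be supplied. The guarantees of Liu et al. (2024) for a related unweighted regression rest on results from randomized linear algebra.

Our ingredients are classical, and our contribution is the way they are combined for LIME. Centering at the population residual is standard and appears in Hsu et al. (2014). Comparing the $\ell_1$ norm with a quadratic form, so that entrywise control of the Gram matrix is enough, is the *compatibility condition* technique from the theory of the Lasso (see van de Geer and Bühlmann, 2009). The orthogonality of centered fair bits is also the starting point of Liu et al. (2024). The tail bound is a simple case of Bernstein's inequality.

**Organization of the paper.** Section 2 fixes the setting and Section 3 states the results. The appendix contains all the proofs.

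## 2. LIME for Images

We use the setting of Garreau and Mardaoui (2021). A model $f:[0,1]^D\to\mathbb R$ and an image $\xi\in[0,1]^D$ are fixed throughout.

### 2.1. Superpixels and Sampling

The pixels are partitioned into superpixels $J_1,\dots,J_d$, with $d\ge1$, and a replacement image $\bar\xi\in[0,1]^D$ is given. Let $z_1,\dots,z_d$ be independent Bernoulli variables with parameter $1/2$. The masked image $x$ agrees on $J_j$ with $\xi$ if $z_j=1$, and with $\bar\xi$ if $z_j=0$. We put $y:=f(x)$. To include the intercept, we set $z_0:=1$ and $z:=(z_0,\dots,z_d)^\top$.

LIME draws $n$ independent copies of $z$. For a function $X$ of $z$, we write $\hat{\mathbb E}[X]$ for its average over these copies.

### 2.2. Weights

Let $N:=z_1+\dots+z_d$. For a bandwidth $\nu>0$, the weight of the mask is
$$
\pi:=\exp\Bigl(-\frac{(1-\sqrt{N/d})^2}{2\nu^2}\Bigr).
$$
The concentration proof uses this formula only through
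$$
e^{-1/(2\nu^2)}\le\pi\le1. \tag{1}
$$

### 2.3. Surrogate Model

The empirical explanation and the limit explanation are
$$
\hat\beta_n\in\operatorname*{arg\,min}_{b\in\mathbb R^{d+1}}\hat{\mathbb E}\bigl[\pi(y-b^\top z)^2\bigr],
\qquad
\beta^f:=\operatorname*{arg\,min}_{b\in\mathbb R^{d+1}}\mathbb E\bigl[\pi(y-b^\top z)^2\bigr].
$$
Lemma 1 below shows that $\beta^f$ exists and is unique. If the first problem has several solutions, $\hat\beta_n$ may be any of them. Setting the gradients to zero gives the *normal equations*
$$
\hat{\mathbb E}\bigl[\pi z_j(y-z^\top\hat\beta_n)\bigr]=0,
\qquad
\mathbb E\bigl[\pi z_j(y-z^\top\beta^f)\bigr]=0,
\qquad 0\le j\le d. \tag{2}
$$
The second system reads $\Sigma\beta^f=\Gamma$, with $\Sigma:=\mathbb E[\pi zz^\top]$ and $\Gamma:=\mathbb E[\pi yz]$. So $\beta^f$ is the same vector as in Garreau and Mardaoui (2021).

## 3. Main Results

### 3.1. Concentration of $\hat\beta_n$

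**Theorem 1 (Concentration of $\hat\beta_n$).** *Suppose that $|f|\le M$ on $[0,1]^D$, with $M>0$. For all $n\ge1$ and $\epsilon>0$,*
$$
\mathbb P\bigl(\|\hat\beta_n-\beta^f\|_1\ge\epsilon\bigr)\le10d^2\exp\Bigl(-\frac{n}{400\,d^2e^{1/\nu^2}(1+M/\epsilon)^2}\Bigr). \tag{3}
$$
*In particular, this probability is at most $\eta\in(0,1)$ whenever*
$$
n\ge800\,d^2e^{1/\nu^2}\Bigl(1+\frac M\epsilon\Bigr)^2\log\frac{4d}{\eta}. \tag{4}
$$

The complete form of Theorem 1 of Garreau and Mardaoui (2021), stated in their supplementary material, asserts that $\mathbb P(\|\hat\beta_n-\beta^f\|_2\ge\epsilon)\le\eta$ whenever
$$
n\ge\Bigl\lceil\max\Bigl(2^{15}d^4e^{2/\nu^2},\ \frac{2^{21}d^7\max(M,M^2)\,e^{4/\nu^2}}{\epsilon^2}\Bigr)\log\frac{8d}{\eta}\Bigr\rceil. \tag{5}
$$
Since $800(1+M/\epsilon)^2\le2^{12}\max(1,M^2/\epsilon^2)$, condition (5) implies (4). Also $\|\cdot\|_2\le\|\cdot\|_1$. Hence **Theorem 1 contains their theorem for all values of the parameters**, intercept included.

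The idea of the proof is to measure the error $\delta=\hat\beta_n-\beta^f$ by $\mathbb E[\pi(\delta^\top z)^2]$. By (1), this quantity is at least a fixed multiple of $\|\delta\|_1^2$. By (2), it is a combination of the sampling errors of $O(d^2)$ scalar averages. When these errors are small, $\delta$ must be small too.

Remarks 1 and 2 in the appendix treat the ridge penalty and show that the power $d^2$ is the right one for the $\ell_1$ norm.

### 3.2. Expression of $\beta^f$

Let $d\ge2$. Following Garreau and Mardaoui (2021), put $\alpha_0:=\mathbb E[\pi]$, $\alpha_1:=\mathbb E[\pi z_1]$, $\alpha_2:=\mathbb E[\pi z_1z_2]$, and
$$
\sigma_0:=(d-1)\alpha_2+\alpha_1,\qquad\sigma_1:=-\alpha_1,\qquad c_d:=\alpha_0\sigma_0-d\alpha_1^2,
$$
$$
\sigma_3:=\frac{\alpha_1^2-\alpha_0\alpha_2}{\alpha_1-\alpha_2},\qquad\sigma_2:=\sigma_3+\frac{c_d}{\alpha_1-\alpha_2}.
$$
The next formula is theirs. We rederive it to show that the shorter route loses no information about the limit.

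**Proposition 1 (Expression of $\beta^f$).** *We have $\alpha_1>\alpha_2$ and $c_d>0$. With $\Gamma_k=\mathbb E[\pi z_kf(x)]$ and $1\le j\le d$,*
$$
c_d\,\beta^f_0=\sigma_0\Gamma_0+\sigma_1\sum_{k=1}^d\Gamma_k,
\qquad
c_d\,\beta^f_j=\sigma_1\Gamma_0+\sigma_2\Gamma_j+\sigma_3\sum_{\substack{k=1\\k\ne j}}^d\Gamma_k.
$$

## 4. Conclusion

The concentration of LIME for images follows from one norm comparison and the normal equations. The proof applies unchanged to any weight function satisfying (1), even one that treats the superpixels asymmetrically, for which the closed form of $\Sigma^{-1}$ is no longer available. We do not claim that the dependence on $\nu$ is optimal, nor that $d^2$ is optimal for the Euclidean norm.

## References

- D. Garreau and D. Mardaoui. What does LIME really see in images? *ICML*, PMLR 139:3620–3629, 2021. arXiv:2102.06307.
- D. Garreau and U. von Luxburg. Looking deeper into Tabular LIME. arXiv:2008.11092, 2020.
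- D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 2014. arXiv:1106.2363.
- Y. Liu, R. T. Witter, F. Korn, T. Alrashed, D. Paparas, C. Musco, and J. Freire. Kernel Banzhaf: A fast and robust estimator for Banzhaf values. arXiv:2410.08336, 2024.
- D. Mardaoui and D. Garreau. An analysis of LIME for text data. *AISTATS*, 2021. arXiv:2010.12487.
- M. T. Ribeiro, S. Singh, and C. Guestrin. "Why should I trust you?": Explaining the predictions of any classifier. *KDD*, 2016.
- Z. Tan, Y. Tian, and J. Li. GLIME: General, stable and local LIME explanation. *NeurIPS*, 2023. arXiv:2311.15722.
- S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 2009. arXiv:0910.0722.

---

# Appendix

**Organization of the appendix.** The whole proof of Theorem 1 consists of the norm comparison in Section A, the argument in Section B.1, and the scalar tail bound in Section C. Throughout,
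$$
K:=10\,d\,e^{1/(2\nu^2)}.
$$

## A. Study of $\Sigma$

**Lemma 1 (Norm comparison).** *For every $b\in\mathbb R^{d+1}$, we have $\|b\|_1^2\le K\,\mathbb E[\pi(b^\top z)^2]$.*

*Proof.* The variable $b^\top z$ has mean $m=b_0+\frac12\sum_{j\ge1}b_j$ and variance $\frac14\sum_{j\ge1}b_j^2$. The triangle and Cauchy–Schwarz inequalities give
$$
\|b\|_1^2\le\Bigl(|m|+3\sum_{j=1}^d\frac{|b_j|}2\Bigr)^2\le(1+9d)\Bigl(m^2+\sum_{j=1}^d\frac{b_j^2}4\Bigr)=(1+9d)\,\mathbb E[(b^\top z)^2].
$$
Finally, $1+9d\le K\pi$ by (1). ∎

## B. Study of $\beta^f$

### B.1. Concentration of $\hat\beta_n$

*Proof of Theorem 1.*

**The residual.** Let $r:=y-z^\top\beta^f$. By (2), $\mathbb E[\pi z_jr]=0$ for all $j$, so
$$
\mathbb E[\pi r^2]+\mathbb E[\pi(z^\top\beta^f)^2]=\mathbb E[\pi y^2]\le M^2.
$$
Thus $\mathbb E[\pi r^2]\le M^2$ and, by Lemma 1, $\|\beta^f\|_1\le\sqrt K M$. It follows that $|r|\le(1+\sqrt K)M\le KM$.

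**The good event.** Consider the $(d+1)(d+4)/2\le5d^2$ real variables
$$
\pi z_jz_k\quad(0\le j\le k\le d),\qquad\qquad\pi z_jr/M\quad(0\le j\le d).
$$
Those of the first kind lie in $[0,1]$. Those of the second kind are centered, are bounded by $K$, and have variance at most $1$. So Lemma 2 applies to each of them with
$$
t:=\frac{\epsilon}{K(M+\epsilon)}\le\frac1K.
$$
By a union bound, outside an event of probability at most $10d^2e^{-nt^2/4}$, every one of these variables $X$ satisfies $|\hat{\mathbb E}[X]-\mathbb E[X]|<t$. Assume from now on that this holds.

**The error.** Let $\delta:=\hat\beta_n-\beta^f$, which we may assume is nonzero, and let $h:=\delta^\top z$. Since $y-z^\top\hat\beta_n=r-h$, the first system in (2) gives $\hat{\mathbb E}[\pi h^2]=\hat{\mathbb E}[\pi hr]$. Together with Lemma 1, this yields
$$
\frac{\|\delta\|_1^2}{K}\le\mathbb E[\pi h^2]
=\sum_{j,k=0}^d\delta_j\delta_k\,(\mathbb E-\hat{\mathbb E})[\pi z_jz_k]+\sum_{j=0}^d\delta_j\,\hat{\mathbb E}[\pi z_jr]
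<t\|\delta\|_1^2+tM\|\delta\|_1. \tag{6}
$$
By the choice of $t$, this says that $(M+\epsilon)\|\delta\|_1<\epsilon(\|\delta\|_1+M)$, that is, $\|\delta\|_1<\epsilon$.

The failure probability $10d^2e^{-nt^2/4}$ is the right side of (3). Under (4), it is at most $10d^2\bigl(\eta/(4d)\bigr)^2\le\eta$. ∎

### B.2. Regularization and Sharpness

**Remark 1 (Ridge penalty).** Let $\hat\beta_n^\lambda$ minimize $n\hat{\mathbb E}[\pi(y-b^\top z)^2]+\lambda\|b\|_2^2$, where $0\le\lambda\le8\sqrt K$. This range includes the default value $\lambda=1$. Then (4) implies $\mathbb P(\|\hat\beta_n^\lambda-\beta^f\|_1\ge2\epsilon)\le\eta$.

Indeed, with $\delta:=\hat\beta_n^\lambda-\beta^f$ and $h:=\delta^\top z$, the normal equations now give
$$
\hat{\mathbb E}[\pi h^2]-\hat{\mathbb E}[\pi hr]=-\frac\lambda n\,\delta^\top(\delta+\beta^f)\le\frac{\lambda\sqrt K}{n}M\|\delta\|_1\le tM\|\delta\|_1,
$$
because (4) implies $n\ge8/t^2\ge8K/t$. On the same good event, the inequality between the two ends of (6) therefore holds with $2M$ in place of $M$, and $\|\delta\|_1<2\epsilon$.

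**Remark 2 (The power of $d$).** Fix $\nu$ and $M$, let $w:=e^{-1/(2\nu^2)}$ and $d\ge2$, and suppose that $\xi$ and $\bar\xi$ differ on every superpixel. Then $x$ determines $z$, so there is a model bounded by $M$ with $\pi y=Mw(2z_1-1)(2z_2-1)$. For this model, $\Gamma=0$ and $\beta^f=0$.

By the central limit theorem and Slutsky's lemma, $\sqrt n\,\hat\beta_n$ converges in law to a centered Gaussian vector $V$ with covariance
$$
M^2w^2\,\Sigma^{-1}\mathbb E[zz^\top]\Sigma^{-1}\succeq M^2w^2\,\Sigma^{-1}.
$$
Since $(\Sigma^{-1})_{jj}\ge1/\Sigma_{jj}\ge1$, we get $\mathbb E\|V\|_1\ge Mwd/2$. Suppose that (3) held with $O(d^a)$ in place of $d^2$ inside the exponential. Taking $\epsilon=u/\sqrt n$, letting $n\to\infty$, and integrating in $u$ would give $\mathbb E\|V\|_1=O(d^{a/2}\sqrt{\log d})$. Hence $a\ge2$.

### B.3. General Expression of $\beta^f$

*Proof of Proposition 1.* The weight $\pi$ is positive and symmetric in $z_1,\dots,z_d$. Therefore $\alpha_1-\alpha_2=\mathbb E[\pi z_1(1-z_2)]>0$. Since $N$ is not constant, the Cauchy–Schwarz inequality gives $d\,c_d=\mathbb E[\pi]\,\mathbb E[\pi N^2]-\mathbb E[\pi N]^2>0$.

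Put $T:=\sum_{j\ge1}\beta_j^f$ and $G:=\sum_{j\ge1}\Gamma_j$. The normal equations for $\beta^f$ are
$$
\alpha_0\beta_0^f+\alpha_1T=\Gamma_0,\qquad\alpha_1\beta_0^f+\alpha_2T+(\alpha_1-\alpha_2)\beta_j^f=\Gamma_j\quad(1\le j\le d). \tag{7}
$$
Summing over $j$ gives $d\alpha_1\beta_0^f+\sigma_0T=G$. With the first equation, this is a $2\times2$ system of determinant $c_d$, whose solution is
$$
c_d\beta_0^f=\sigma_0\Gamma_0+\sigma_1G,\qquad c_dT=\alpha_0G-d\alpha_1\Gamma_0.
$$
Hence $c_d(\alpha_1\beta_0^f+\alpha_2T)=-(\alpha_1-\alpha_2)(\sigma_1\Gamma_0+\sigma_3G)$. Substituting into (7) gives $c_d\beta_j^f=\sigma_1\Gamma_0+\sigma_3G+(\sigma_2-\sigma_3)\Gamma_j$. ∎

## C. Technical Result

**Lemma 2 (Scalar Bernstein bound).** *Let $X$ be a real function of $z$ with $\operatorname{Var}(X)\le1$ and $|X-\mathbb E[X]|\le K$. For $0<t\le1/K$,*
$$
\mathbb P\bigl(|\hat{\mathbb E}[X]-\mathbb E[X]|\ge t\bigr)\le2e^{-nt^2/4}.
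$$

*Proof.* Let $Y:=\pm(X-\mathbb E[X])$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E[e^{tY/2}]\le1+t^2/4\le e^{t^2/4}$. By Markov's inequality and independence, $\mathbb P(\hat{\mathbb E}[Y]\ge t)\le e^{-nt^2/2}e^{nt^2/4}$. Adding the bounds for the two signs finishes the proof. ∎
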